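\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lo}{\underline{\rho}}
\newcommand{\hi}{\overline{\rho}}

\begin{document}
\title{\textbf{Minimax Exponents and Uniform Confidence Bands for General Dose-Response Functions under Heterogeneous Assignment Rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{AHZ} built uniform confidence bands for the dose-response function of a general convex loss, assuming that a sieve approximates the stabilized weight accurately. We study a model in which the weight and the outcome regression may both be discontinuous in the confounders. Each dose is set by an unobserved rule, drawn independently of the unit from an unknown distribution on a class of Vapnik--Chervonenkis complexity $V$. We assume overlap, bounded outcomes, a well-separated minimizer, and smoothness of order $s\ge1$ of the conditional score in the dose alone. An estimator built from minimum-variance programs then has uniform error of order $(V\log N/N)^{s(4s+1)/\{2(2s+1)^2\}}$ for any confounder distribution. It gives an honest, conservative band when the model constants are known. For linear rules with bounded random slopes and $d$ confounders whose density is bounded above and below, we determine the minimax exponent for every $d$ and $s\ge1$. When $s=2$ it is $2/5$ for $d\le4$, $17/45$ for $d=5$, and $9/25$ for every $d\ge6$. For the average dose-response function in this case, weights computed without the outcomes attain the minimax exponent if and only if $d\le5$, and their best exponent is $1/5$ once $d\ge15$.
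\end{abstract}

\section{Introduction}

\citet{AHZ} developed uniform inference for the general dose-response function (GDRF) of \citet{ALMZ}, which covers means, quantiles and expectiles of the potential outcomes. They remove confounding with minimum-variance weights and then run a local regression. Their theory leaves the dependence of the outcome on the confounders almost unrestricted. In exchange, a sieve with fewer than $N^{1/4}$ terms must approximate the true weight to within $o(N^{-1/2})$. On the H\"older scale this asks for more than $2(d+1)$ derivatives when there are $d$ confounders. This paper asks what can be achieved when the weight is not smooth, and whether weighting is then still the right method.

We place the structure on the way doses are chosen. A physician or a campaign manager applies a simple rule to the confounders. Different decision makers use different rules, and we observe neither the rules nor their distribution. The leading example is a linear dose equation with random coefficients. The weight is then only bounded, and no sieve approximates it uniformly over the model. The outcome is smooth in the dose but depends on the confounders in an arbitrary measurable way.

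We prove three results. All assume overlap, bounded outcomes, a well-separated minimizer of the loss, and a conditional score with $s\ge1$ derivatives in the dose. The last two concern linear rules with bounded slopes and a confounder density bounded above and below.
\begin{enumerate}
\item For any class of rules of fixed Vapnik--Chervonenkis (VC) dimension, the GDRF can be estimated uniformly with exponent $\frac{s}{2s+1}\cdot\frac{4s+1}{4s+2}$. The first factor is the exponent in a randomized experiment \citep{Stone}. The second does not depend on the number of confounders.
\item For linear rules we find the minimax exponent in every dimension. It equals the experimental exponent for $d\le2s$ and the exponent in the first result for $d\ge2s+2$. Thus the curse of dimensionality starts and stops within two dimensions.
\item For the average dose-response function and $d\ge2s+2$, every method that chooses weights without looking at the outcomes loses a power of $N$. For $d\ge6s+3$ the best such method has exactly half the experimental exponent.
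\end{enumerate}

The paper also adds to the literature on rates for continuous treatments. Doubly robust estimators \citep{KMMS} require a product of two nuisance errors to be small. Higher-order estimators \citep{BK,ZLZ} exploit H\"older smoothness in the confounders. \citet{JLMZ} avoid the curse of dimensionality with neural network weights when the weight function lies in a mixed Sobolev ball. None of these results supplies a rate in our model, because neither nuisance class is totally bounded. If the assignment mechanism is unrestricted as well, uniform consistency is impossible \citep{RR}. Our rates come from combining two partial regularities: the outcome is regular in the dose, and the assignment is regular in the confounders once the dose is averaged over a window.

Section~\ref{sec:frame} states the model, Section~\ref{sec:alg} defines the estimator, and Section~\ref{sec:theory} gives the theorems. Section~\ref{sec:prac} discusses tuning and limitations. The proofs are in the Appendix.

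\section{Basic Framework}\label{sec:frame}

We observe $N\ge2$ independent copies of $(T,X,Y)$. Here $T$ is a real dose, $X$ takes values in a measurable space, and $Y=Y^*(T)$ for a jointly measurable potential outcome process $Y^*(\cdot)$. Let $\Ls$ be a convex loss whose only minimizer is zero, and let $\Ls'$ be its right derivative. The GDRF is
\[
g(t)=\arg\min_{y}\E\,\Ls\{Y^*(t)-y\},\qquad t\in[0,1].
\]
Define the conditional and marginal scores
\[
m(t,x;y)=\E[\Ls'\{Y^*(t)-y\}\mid X=x],\qquad \bar m(t;y)=\E\,m(t,X;y).
\]
Fix $s\ge1$ and $M\ge1$, and put $p=\lceil s\rceil-1$. The ball $\mathcal H^s(M)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,p$ are bounded by $M$ and whose $p$th derivative is $(s-p)$-H\"older with constant $M$.

\begin{assumption}[Assignment rules]\label{as:rule}
$T=\psi(X)$, where $\psi$ is a jointly measurable random function, independent of $(X,Y^*(\cdot))$, with paths in a known class $\Psi$. For some $V\ge1$, the class
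\[
\mathcal C=\big\{\{x:t_1<\psi_0(x)<t_2\}:\psi_0\in\Psi,\ t_1<t_2\big\}
\]
picks out at most $(N+1)^V$ subsets of any $N$ points.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
For every $x$, the restriction of the law of $\psi(x)$ to $(0,1)$ has a density $f(t|x)$ with values in $[1/M,M]$.
\end{assumption}

\begin{assumption}[Outcome]\label{as:out}
$|Y^*(t)|\le1$ for all $t$, and $|\Ls'|\le M$ on $[-2,2]$. For all $x$, $y\in[-1,1]$ and $t\in[0,1]$,
\[
m(\cdot,x;y)\in\mathcal H^s(M),\qquad \{g(t)-y\}\,\bar m(t;y)\ge\{g(t)-y\}^2/M.
\]
\end{assumption}

Assumption~\ref{as:rule} implies unconfoundedness. The law of $\psi$ is unknown. The last inequality in Assumption~\ref{as:out} is automatic for the squared loss. For a quantile it holds, with a suitable $M$, if the density of $Y^*(t)$ is bounded below in a fixed neighborhood of $g(t)$.

\begin{rk}\label{rk:ex}
Let $\Psi$ consist of all monotone functions of all linear indices of $x\in\mathbb R^d$. Each set in $\mathcal C$ is an intersection of two half-spaces, so Sauer's lemma gives $V=2d+2$. This class covers the normal linear model of \citet{HI}, transformation models, linear quantile regression for the dose, and the random coefficient model of \citet{BH}. If each rule uses at most $k$ coordinates, we may take $V=2k+2+k\log d/\log(N+1)$, so $d$ can far exceed $N$.
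\end{rk}

\begin{rk}
Let $X$ be uniform on $[0,1]^d$ and $T=\beta_0+X_1$. Let the density of $\beta_0$ on $[-1,1]$ be a square wave with values $1/4$ and $3/4$ and period $1/j$. On $(0,1)\times[0,1]^d$, the stabilized weight $f_T(t)/f(t|x)$ equals $2$ and $2/3$ on alternating stripes. As $j\to\infty$ it converges weakly to a constant while staying at a fixed $L^2$ distance from it. Hence no finite-dimensional sieve approximates all the weights in the model. Our model and that of \citet{AHZ} are not nested: they need no class of rules, and they impose smoothness on $g$ where we impose it on $m$.
\end{rk}

We now outline the construction. A local polynomial fit on a dose window requires only a few conditional moments of $T$ on that window. These moments are averages of indicators of sets in $\mathcal C$. As in \citet{Barron}, they can therefore be estimated at a dimension-free rate. That rate is slow, and the resulting weights leave a large bias. We remove most of the bias by a second balancing step applied to the outcomes. Because the outcome is smooth in the dose, this step can use a much wider window. The trade-off between the two windows produces the new exponents.

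\section{Minimum-Variance Transfers and the Estimation Algorithm}\label{sec:alg}

Put $\lambda=V\log(N+1)/N$, and let $P_N$ be the empirical law of the confounders. Take disjoint index sets $\Ss,\Ss'$, numbers $(W_i)_{i\in\Ss}$, and $\tau\in(0,1]$. The \emph{transfer} of $W$ from $\Ss$ to $\Ss'$ at scale $\tau$ is the minimizer of $\sum_{i\in\Ss'}w_i^2$ subject to $\max_i|w_i|\le C_*$ and
\begin{equation}\label{eq:transfer}
\frac1N\Big|\sum_{i\in\Ss'}w_i\one_E(X_i)-\sum_{i\in\Ss}W_i\one_E(X_i)\Big|
\le C_*\Big\{\sqrt{\frac{\lambda P_N(E)}{\tau}}+\frac{\lambda}{\tau}\Big\}
\quad\text{for all }E\in\mathcal C.
\end{equation}
Here $C_*$ is a sufficiently large constant depending on $(s,M)$. If the program is infeasible, set $w=0$.

Fix a $C^\infty$ density $\mathcal K$ with compact support in $(0,1)$. For a bin $\Delta=(t_1,t_1+|\Delta|)\subset(0,1)$, write $u=(t-t_1)/|\Delta|$ and
\[
r_\Delta(t)=(1,u,\dots,u^p)^\top,\qquad b_\Delta(t)=|\Delta|^{-1}\mathcal K(u)r_\Delta(t),\qquad G_\Delta=b_\Delta r_\Delta^\top.
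\]
Let $\Gamma_\Delta(x)=\E[G_\Delta(T)\mid X=x]$. By Assumption~\ref{as:overlap}, $\Gamma_\Delta(x)$ lies in the convex set $\mathcal M$ of symmetric matrices with eigenvalues in $[1/C_\Gamma,C_\Gamma]$, for a known constant $C_\Gamma$.

Take dyadic lengths $h\le H\le1$ and the grid $\mathcal Y=[-1,1]\cap N^{-1}\mathbb Z$. Assign the observations independently to folds $\Ss_1,\Ss_2,\Ss_3$ with probabilities $1/2,1/4,1/4$. For each dyadic bin $I$ of length $h$, let $J$ be the dyadic bin of length $H$ that contains it. Let $D$ be the matrix satisfying $r_I^\top D=r_J^\top$; its norm is bounded. For each $I$ and each $y\in\mathcal Y$, proceed as follows.

\begin{enumerate}
\item For $\Delta\in\{I,J\}$, transfer each entry of $G_\Delta(T_i)$ from $\Ss_1$ to $\Ss_2\cup\Ss_3$ at scale $|\Delta|$. Project the resulting matrices onto $\mathcal M$ in Frobenius norm and invert them. Call the inverses $Q_i$ for $\Delta=I$ and $R_i$ for $\Delta=J$.
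\item For $i\notin\Ss_1$, form the weighted scores
\[
U_i=Q_ib_I(T_i)\Ls'(Y_i-y),\qquad Z_i=DR_ib_J(T_i)\Ls'(Y_i-y).
\]
\item For each triple $(j,k,l)$, transfer $(Q_i)_{jk}(Z_i)_l$ from $\Ss_2$ to $\Ss_3$ at scale $H$, obtaining $w_i^{jkl}$. Define the vector $\widehat B$ by
\[
\widehat B_j=\frac4N\sum_{i\in\Ss_3}\sum_{k,l}w_i^{jkl}\,G_I(T_i)_{kl}.
\]
It estimates $B=(4/N)\sum_{i\in\Ss_2}Q_i\Gamma_I(X_i)Z_i$.
\item Put $\widehat a=(4/N)\sum_{i\in\Ss_2}(U_i+Z_i)-\widehat B$ and $\widehat m(t;y)=r_I(t)^\top\widehat a$ for $t\in I$. At a bin endpoint use any adjacent bin.
\end{enumerate}
Finally, let $\widehat g(t)=\min\{y\in\mathcal Y:\widehat m(t;y)\le0\}$, with $\min\emptyset=1$.

\begin{rk}
Minimizing a sum of squares under approximate balance goes back to \citet{Zub}, and \citet{HW} balance over convex function classes. The closest precedent for Step~3 is \citet{WS}. For a binary treatment with a sparse logistic propensity score, they correct inverse weighting through a quadratic program that requires no outcome model. The additional ingredients here are the moments of a dose window, the tolerance that shrinks with $P_N(E)$, and the use of two windows.
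\end{rk}

\section{Theoretical Properties}\label{sec:theory}

Write $\|\cdot\|_\infty$ for the supremum norm, and define
\[
\hi=\frac{s}{2s+1},\qquad \rho_d=\frac{s(8s+1)}{2(2s+1)^2+4sd},\qquad \lo=\frac{s(4s+1)}{2(2s+1)^2}.
\]

\subsection{A Dimension-Free Uniform Rate}

\begin{theorem}\label{thm:free}
Suppose that Assumptions~\ref{as:rule}--\ref{as:out} hold and $\lambda\le1$. Obtain $H$ and $h$ by rounding $\lambda^{1/(4s+2)}$ and $\lambda^{\lo/s}$ up to powers of two. There is a constant $C$, depending only on $(s,M)$ and the kernel, such that
\[
\Pp\big(\|\widehat g-g\|_\infty\le C\lambda^{\lo}\big)\ge1-N^{-10}.
\]
\end{theorem}

The theorem places no condition on the law of $X$, and $V$ may grow with $N$.

\subsection{The Minimax Exponent for Linear Rules}

\begin{assumption}[Linear rules]\label{as:lin}
$X$ has a density on $[0,1]^d$ with values in $[1/M,M]$, and $\psi(x)=\beta_0+\beta^\top x$ with random coefficients satisfying $\|\beta\|\le M$.
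\end{assumption}

Let $\mathcal P_d$ be the set of laws satisfying Assumptions~\ref{as:rule}--\ref{as:lin}. In the rest of this section $s$, $d$ and $\Ls$ are fixed, and $M$ is fixed and at least a constant $M_0(s,d,\Ls)$. Set
\[
d_1=\frac{(2s+1)(4s-1)}{4s},\qquad d_2=\frac{2(2s+1)^2}{4s+1},\qquad
\rho(s,d)=\begin{cases}\hi,&d\le d_1,\\ \rho_d,&d_1<d<d_2,\\ \lo,&d\ge d_2.\end{cases}
\]
We have $2s<d_1<d_2<2s+2$, $\rho_{d_1}=\hi$ and $\rho_{d_2}=\lo$.

\begin{theorem}\label{thm:minimax}
The minimax exponent over $\mathcal P_d$ is $\rho(s,d)$. More precisely:
\begin{itemize}
\item[(i)] For each $\epsilon>0$ there are an estimator $\widetilde g$ and a constant $C$ such that
\[
\inf_{P\in\mathcal P_d}\Pp\big(\|\widetilde g-g\|_\infty\le CN^{-\rho(s,d)+\epsilon}\big)\ge1-N^{-10}.
\]
\item[(ii)] For some $c>0$, with the infimum taken over all estimators,
\[
\liminf_{N\to\infty}\ \inf_{\widetilde g}\sup_{P\in\mathcal P_d}
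\Pp\Big(|\widetilde g(1/2)-g(1/2)|\ge \frac{cN^{-\rho(s,d)}}{\log^2N}\Big)\ge\frac12.
\]
This holds even if $X$ is known to be uniform.
\end{itemize}
\end{theorem}

In particular, the exponent in Theorem~\ref{thm:free} cannot be raised for any loss.

\begin{cor}[Uniform confidence bands]
Under the conditions of Theorem~\ref{thm:free}, the band $\widehat g\pm C\lambda^{\lo}$ covers $g$ on $[0,1]$ with probability at least $1-N^{-10}$. Over $\mathcal P_d$ there is a band with this coverage and width $O(N^{-\rho(s,d)+\epsilon})$. Conversely, let $\alpha<1/4$. Suppose that under every law in $\mathcal P_d$ a band covers $g$ with probability at least $1-\alpha$, and has width at most $\delta_N$ with probability at least $1-\alpha$. Then $\delta_N\ge cN^{-\rho(s,d)}/\log^2N$ for large $N$.
\end{cor}

The converse follows by applying Theorem~\ref{thm:minimax}(ii) to the midpoint of the band.

\subsection{The Limits of Outcome-Free Weighting}

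Let $\Ls(v)=v^2$. A \emph{weighting estimator} has the form $\sum_iw_i(t)Y_i$. Its weights may have either sign and may depend on all doses, all confounders and independent randomization. The class contains the estimator of \citet{AHZ} whenever its sieve and bandwidth are chosen without the outcomes. It likewise contains local regression with entropy weights \citep{ALMZ} or independence weights \citep{HGC}. Let $\mathcal R_N$ be the infimum of $\sup_{P\in\mathcal P_d}(\E\|\widetilde g-g\|_\infty^2)^{1/2}$ over weighting estimators.

\begin{theorem}\label{thm:weights}
Let $\Ls(v)=v^2$.
\begin{itemize}
\item[(i)] If $d<d_2$, then $\mathcal R_N=N^{-\rho(s,d)+o(1)}$.
\item[(ii)] If $d>d_2$, then $\mathcal R_N\ge cN^{-\max(\rho_d,\hi/2)}/\log^2N$ for large $N$. Since $\max(\rho_d,\hi/2)<\lo$, no weighting estimator attains the minimax exponent.
\item[(iii)] If $d\ge6s+3$, then $\mathcal R_N=N^{-\hi/2+o(1)}$.
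\end{itemize}
\end{theorem}

For $d_2\le d<6s+3$ we do not determine the exact exponent of $\mathcal R_N$.

\begin{rk}
The proof of Theorem~\ref{thm:minimax}(i) adapts higher-order bias correction and repeated sample splitting \citep{RLTV,NR}. Aligning a propensity perturbation with an outcome perturbation, as our lower bounds do, is an idea of \citet{RTLV}. Their argument uses perturbations with disjoint supports. Ours must come from a nonnegative mixture of linear rules, and they overlap. We therefore change them one at a time, in the manner of Lindeberg, and control each change with an inequality from ridgelet analysis \citep{Candes}.
\end{rk}

\section{Practical Details}\label{sec:prac}

The estimator of Theorem~\ref{thm:free} adapts to an unknown $s\in[1,\bar s]$ by Lepski's method. Compute $\widehat g_{s'}$ on a grid of values $s'$ that starts at $1$ and has spacing $1/\log N$. The constant $C$ can be taken common to all of them. Select the largest grid value whose estimator lies within $2C\lambda^{\lo(s')}$ of $\widehat g_{s'}$ for every smaller $s'$. Let $s_0$ be the largest grid value not exceeding $s$. The H\"older balls are nested and $\lo$ increases with $s$, so $s_0$ passes the test with probability tending to one. The selected estimator then has error at most $3C\lambda^{\lo(s_0)}=O(\lambda^{\lo(s)})$.

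The bands require $M$ and a lower bound on $s$. They are conservative, and we make no claim of exact coverage. The program \eqref{eq:transfer} is convex but can have up to $2(N+1)^V$ balance constraints, so it is expensive for rich classes of rules. We also do not determine the subpolynomial factors in the minimax risk.

\appendix
\section*{Appendix}

Constants $C,c>0$ may change from line to line. In Appendix~\ref{app:free} they depend only on $(s,M)$ and the kernel. Later they may also depend on $d$, $\epsilon$ and $\Ls$. We abbreviate ``with probability at least $1-CN^{-20}$'' to w.h.p. There are $O(N^2)$ pairs $(I,y)$, so for the upper bounds it suffices to treat one pair w.h.p. We may assume that $N$ is large, since $|\widehat g-g|\le2$.

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

The chosen lengths satisfy $\sqrt\lambda\le h\le H\le1$. Only these inequalities are used until the last paragraph.

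\begin{lemma}\label{lem:transfer}
(i) Condition on the confounders, on $\Ss\cup\Ss'$, and possibly on further information. Suppose that independent fair coins divide this union into $\Ss$ and $\Ss'$. Suppose that the $W_i$, defined on the union, are independent of each other and of the coins, with $|W_i|\le C/\tau$ and $\E|W_i|\le C$. Then $\bar w_i=\E W_i$ is feasible w.h.p.

(ii) For every feasible $w$, every bin $\Delta$ and every entry $\gamma$ of $\Gamma_\Delta$,
\[
\frac1N\Big|\sum_{i\in\Ss'}w_i\gamma(X_i)-\sum_{i\in\Ss}W_i\gamma(X_i)\Big|
\le C\Big\{\sqrt{\frac{\lambda}{\tau|\Delta|}}+\frac{\lambda}{\tau|\Delta|}\Big\}.
\]
\end{lemma}

\begin{proof}
(i) The variables $\bar w_i\one(i\in\Ss')-W_i\one(i\in\Ss)$ are independent and centered. Their absolute values and variances are at most $C/\tau$. Apply Bernstein's inequality to their sum over $\{i:X_i\in E\}$, and take a union bound over the at most $(N+1)^V$ such index sets.

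(ii) Let $\Delta=(t_1,t_2)$. The entry of $G_\Delta$ is $|\Delta|^{-1}\kappa(u)$ for a smooth $\kappa$ supported in $(0,1)$. Put $E_{\psi,v}=\{x:t_1+v|\Delta|<\psi(x)<t_2\}$, and let $\E_\psi$ average over a fresh rule. By Assumption~\ref{as:rule},
\[
\gamma(x)=\frac1{|\Delta|}\int_0^1\kappa'(v)\,\E_\psi\one_{E_{\psi,v}}(x)\,dv.
\]
Assumption~\ref{as:overlap} gives $\E_\psi P_N(E_{\psi,v})\le M|\Delta|$. Now average \eqref{eq:transfer} and use Jensen's inequality.
\end{proof}

\emph{The pilot matrices.} In Step~1 the vector $\gamma_i=\gamma(X_i)$ is feasible w.h.p. The minimizer then satisfies $\sum w_i^2\le\sum\gamma_i^2$, so
\[
\sum(w_i-\gamma_i)^2\le2\sum\gamma_i(\gamma_i-w_i).
\]
Applying Lemma~\ref{lem:transfer}(ii) to both feasible vectors bounds the right side by $CN\sqrt\lambda/|\Delta|$. Projection onto $\mathcal M$ is a contraction, and inversion is Lipschitz on $\mathcal M$. Hence w.h.p.
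\begin{equation}\label{eq:pilot}
\frac1N\sum_{i\notin\Ss_1}\|Q_i\Gamma_I(X_i)-\Id\|^2\le\frac{C\sqrt\lambda}{h},\qquad
\frac1N\sum_{i\notin\Ss_1}\|R_i-\Gamma_J(X_i)^{-1}\|^2\le\frac{C\sqrt\lambda}{H}.
\end{equation}

\emph{An error decomposition.} Define
\[
a_\Delta(x)=\Gamma_\Delta(x)^{-1}\E[b_\Delta(T)m(T,x;y)\mid X=x].
\]
This local fit reproduces polynomials of degree $p$. By Taylor's theorem, $\|a_\Delta\|\le C$ and
\begin{equation}\label{eq:taylor}
\sup_{t\in\Delta}|r_\Delta(t)^\top a_\Delta(x)-m(t,x;y)|\le C|\Delta|^s.
\end{equation}
Equivalence of norms for polynomials on $I$ then gives $\|a_I-Da_J\|\le CH^s$.

Let $\mathcal F$ be generated by all confounders, the set $\Ss_1$ and the data in $\Ss_1$. We have
\[
\widehat a+\widehat B-B=\frac4N\sum_{i\notin\Ss_1}\one(i\in\Ss_2)\big[U_i+\{\Id-Q_i\Gamma_I(X_i)\}Z_i\big].
\]
Given $\mathcal F$, the summands are independent, with norms and second moments at most $C/h$. With all functions evaluated at $X_i$, the bracket has conditional mean
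\[
a_I+(Q_i\Gamma_I-\Id)(a_I-Da_J)+(Q_i\Gamma_I-\Id)D(\Gamma_J^{-1}-R_i)\Gamma_Ja_J.
\]
Also, $(2/N)\sum_{i\notin\Ss_1}a_I(X_i)$ is within $C\sqrt{\log N/N}$ of $\E a_I(X)$ w.h.p. Bernstein's inequality, \eqref{eq:taylor} and the first bound in \eqref{eq:pilot} now give, w.h.p.,
\begin{equation}\label{eq:decomp}
\sup_{t\in I}|\widehat m(t;y)-\bar m(t;y)|\le
C\Big\{h^s+\sqrt{\frac{\log N}{Nh}}+\frac{\lambda^{1/4}H^s}{h^{1/2}}+\|B'\|+\|\widehat B-B\|\Big\},
\end{equation}
where
\[
B'=\frac2N\sum_{i\notin\Ss_1}(Q_i\Gamma_I-\Id)D(\Gamma_J^{-1}-R_i)\Gamma_Ja_J.
\]
This derivation is valid for any $\widehat B$ and any bounded $\mathcal F$-measurable $R_i$. It remains valid if independent auxiliary data are added to $\mathcal F$.

\emph{The remaining terms.} By \eqref{eq:pilot} and Cauchy--Schwarz, $\|B'\|\le C\sqrt{\lambda/(hH)}$. The variables transferred in Step~3 are bounded by $C\one(T_i\in J)/H$, so Lemma~\ref{lem:transfer} applies given $\mathcal F$. If $G_I(T_i)$ is replaced by $\Gamma_I(X_i)$ in $\widehat B$, the result is therefore within $C\sqrt{\lambda/(hH)}$ of $B$ w.h.p. The $w_i^{jkl}$ are bounded and do not use the doses in $\Ss_3$. By Bernstein's inequality, the replacement itself changes $\widehat B$ by at most $C\sqrt{\log N/(Nh)}$ w.h.p.

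Thus the right side of \eqref{eq:decomp} is at most
\[
\delta=C\big\{h^s+\lambda^{1/4}h^{-1/2}H^s+\sqrt{\lambda/(hH)}\big\}.
\]
For the chosen $h$ and $H$, all three terms have order $\lambda^{\lo}$. By Assumption~\ref{as:out}, $\widehat m(t;y)>0$ at grid points below $g(t)-M\delta$, and $\widehat m(t;y)<0$ at grid points above $g(t)+M\delta$. Hence $\|\widehat g-g\|_\infty\le M\delta+1/N$. \qed

\section{Upper Bounds in Theorems~\ref{thm:minimax} and~\ref{thm:weights}}\label{app:low}

Here and in Appendix~\ref{app:lower}, for $1/(4s+2)\le a\le1/(2s+1)$ we use
\begin{equation}\label{eq:ab}
h=N^{-a},\qquad H=N^{-b},\qquad b=a+\frac{2a-1}{4s}\in[0,a).
\end{equation}
Direct calculation gives $H^s=N^{1/4}h^{s+1/2}$ and
\begin{equation}\label{eq:signs}
\begin{aligned}
\operatorname{sign}\{(2s+d+1)a+b-2\}&=\operatorname{sign}(sa-\rho_d),\\
\operatorname{sign}\{(2s+1)a+b-1\}&=\operatorname{sign}(sa-\lo).
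\end{aligned}
\end{equation}

For $d\ge d_2$, Theorem~\ref{thm:minimax}(i) follows from Theorem~\ref{thm:free} and Remark~\ref{rk:ex}. Let $d<d_2$, take $a=\min(\hi,\rho_d)/s$, and round $h,H$ up to powers of two. Then $ad<1$. Since $b/a$ increases with $a$,
\[
b(d+1)<(1+a)\,b/a\le(2s+2)/(4s)\le1.
\]
For a bin $\Delta$, partition $[0,1]^d$ into equal cubes of side $\delta_\Delta\asymp|\Delta|N^{-\epsilon}$. For small $\epsilon$, the last two inequalities give
\begin{equation}\label{eq:counts}
N\delta_I^d\ge N^\epsilon,\qquad NH\delta_J^d\ge N^\epsilon.
\end{equation}

\emph{Nearly unbiased regressions.} Put $L=\lceil6/\epsilon\rceil$. Split the sample into a main batch and $L+2$ auxiliary batches, all of equal size. We rename this size $N$, which affects only constants. In an auxiliary batch, regress $G_\Delta(T)$ on polynomials of degree $L$ in $X$ within each cube. Write the fit as $\widetilde\Gamma_\Delta(x)=\sum_j\ell_j(x)G_\Delta(T_j)$. Singular matrices are inverted in the Moore--Penrose sense throughout.

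By Assumption~\ref{as:lin} and Bernstein's inequality, w.h.p.\ each batch has order $N\delta_\Delta^d$ points in each cube, and the rescaled polynomial Gram matrices have eigenvalues bounded below. Condition on such confounders. Then $|\ell_j(x)|\le C/(N\delta_\Delta^d)$, and $\ell_j(x)=0$ unless $x$ and $X_j$ share a cube.

The slopes are bounded, so the derivatives of order $L+1$ of $\Gamma_\Delta(x)=\E G_\Delta(\beta_0+\beta^\top x)$ are at most $C|\Delta|^{-L-2}$. The conditional bias of $\widetilde\Gamma_\Delta$ is thus at most $C|\Delta|^{-1}N^{-\epsilon(L+1)}\le CN^{-2}$.

Let $c_i$, indexed by the main batch, be conditionally independent of the doses in the auxiliary batch. Suppose that $\sum_i|c_i|\le CN$, and that the sum of $|c_i|$ over each cube is at most $CKN\delta_\Delta^d$ for some $K\ge1$. The numbers $c_j'=\sum_ic_i\ell_j(X_i)$ then satisfy $|c_j'|\le CK$ and $\sum_j|c_j'|\le CN$. Hence $\sum_j(c_j')^2\le CKN$, and Bernstein's inequality gives, w.h.p.,
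\begin{equation}\label{eq:linear}
\Big\|\frac1N\sum_ic_i(\widetilde\Gamma_\Delta-\Gamma_\Delta)(X_i)\Big\|\le C(\sigma+\sigma^2),
\qquad\sigma^2=\frac{K\log N}{N|\Delta|}.
\end{equation}

\emph{The estimator.} Run the algorithm on the main batch with two changes. First, let $\widetilde\Gamma_J^{(0)},\dots,\widetilde\Gamma_J^{(L)}$ come from distinct auxiliary batches, and set
\[
R^{(0)}=(\widetilde\Gamma_J^{(0)})^{-1},\qquad
R^{(l)}=R^{(l-1)}+R^{(0)}\big(\Id-\widetilde\Gamma_J^{(l)}R^{(l-1)}\big),\qquad R_i=R^{(L)}(X_i).
\]
Second, take $\widehat B=(4/N)\sum_{i\in\Ss_2}Q_i\widetilde\Gamma_I(X_i)Z_i$, with $\widetilde\Gamma_I$ from the last auxiliary batch.

By \eqref{eq:counts} and Bernstein's inequality, w.h.p.\ $\|\widetilde\Gamma_J^{(l)}-\Gamma_J\|\le N^{-\epsilon/3}$ at all main-batch points. At these points every $R^{(l)}$ is bounded, and $\Xi=\Id-R^{(0)}\Gamma_J$ has norm at most $CN^{-\epsilon/3}$. The recursion gives
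\[
R^{(L)}-\Gamma_J^{-1}=\Xi^L(R^{(0)}-\Gamma_J^{-1})
-\sum_{l=1}^L\Xi^{L-l}R^{(0)}(\widetilde\Gamma_J^{(l)}-\Gamma_J)R^{(l-1)}.
\]
Substitute this into $B'$. The first term contributes $O(N^{-2})$. In the $l$th summand, the factors around $\widetilde\Gamma_J^{(l)}-\Gamma_J$ are bounded and do not use the doses in batch $l$. Applying \eqref{eq:linear} entrywise with $K=1$ yields $\|B'\|\le C\sqrt{\log N/(NH)}$ w.h.p.

In $\widehat B-B$ the coefficients satisfy $|c_i|\le C\one(T_i\in J)/H$. W.h.p.\ at most $CNH$ doses lie in $J$, and at most $C(NH\delta_I^d+\log N)$ of them belong to any one cube. So \eqref{eq:linear} applies with $K=1+\log N/(NH\delta_I^d)$. By \eqref{eq:signs} and $a\le1/(2s+1)$,
\[
\sigma^2\le\frac{\log N}{Nh}+\frac{CN^{d\epsilon}\log^2N}{N^2h^{d+1}H}\le Ch^{2s}N^{d\epsilon}\log^2N.
\]
Every term in \eqref{eq:decomp} is now at most $Ch^sN^{d\epsilon}$. Invert the score as in Appendix~\ref{app:free} and rename $\epsilon$. This proves Theorem~\ref{thm:minimax}(i).

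\emph{Weighting estimators.} For the squared loss, $\bar m(t;0)=2g(t)$, and $\widehat m(t;0)/2$ as just constructed is a weighting estimator. Set its weights to zero whenever their absolute sum exceeds $N$. W.h.p.\ this does not happen, because the sum is at most $C/(hH)$. The error is then always at most $N+1$, so the probability bound also bounds the root mean squared error. Together with Theorem~\ref{thm:minimax}(ii), this proves Theorem~\ref{thm:weights}(i).

For the upper bound in Theorem~\ref{thm:weights}(iii), use the algorithm of Section~\ref{sec:alg} with $R_i=0$ and $\widehat B=0$. This is a weighting estimator with absolute weight sum at most $C/h$. By \eqref{eq:pilot} and \eqref{eq:decomp}, its error is at most $C(h^s+\lambda^{1/4}h^{-1/2})$ w.h.p. Taking $h\asymp\lambda^{1/(4s+2)}$ gives the order $\lambda^{\hi/2}$. \qed

\section{Lower Bounds in Theorems~\ref{thm:minimax} and~\ref{thm:weights}}\label{app:lower}

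\subsection{Reduction to a tilt of the outcome}

Let $t_0=1/2$ and let $X$ be uniform. Fix a $C^\infty$ function $\chi$ supported in $[-1/2,1/2]$ with $\chi(0)=1$. Given $X=x$, let $Y^*(t)$ have density $\{1+y\theta(t,x)\}/2$ on $[-1,1]$, generated from an independent uniform variable. With $\bar\theta(t)=\int\theta(t,x)\,dx$, we have $m=\mu_0+\theta\mu_1$ and $\bar m=\mu_0+\bar\theta\mu_1$, where
\[
\mu_j(y)=\frac12\int_{-1}^1w^j\Ls'(w-y)\,dw.
\]
Both $\mu_j$ are Lipschitz on $[-1,1]$. Almost everywhere,
\[
\mu_0'\le-\tfrac12\min\{\Ls'(1),-\Ls'(-1)\}<0.
\]
The zero $g_0$ of $\mu_0$ lies in $(-1,1)$. Moreover $\mu_1(g_0)>0$, because $\Ls'(\cdot-g_0)$ is nondecreasing and nonconstant on $(-1,1)$.

Consequently, if $\theta(\cdot,x)$ has uniformly small H\"older norm, then Assumption~\ref{as:out} holds for large $M$. In that case $g(t_0)-g_0$ has the sign and the order of $\bar\theta(t_0)$.

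Suppose first that $d\le d_1$. Take constant rules with a uniform dose, $h=N^{-1/(2s+1)}$, and $\theta=\pm h^s\chi((t-t_0)/h)/\log^2N$. The chi-squared divergence between the two laws of one observation is $o(1/N)$. Theorem~\ref{thm:minimax}(ii) follows in this case.

From now on let $d>d_1$, so $d>2s$. Use \eqref{eq:ab} with $\max(\rho_d,\hi/2)\le sa\le\hi$, and put
\[
k=\lceil\sqrt N\log N\rceil,\qquad A_N=h^s/\log^2N,\qquad \eta=\sqrt{\log N/(kh)}.
\]
The inequalities $sa\ge\rho_d$ and $d>2s$ imply $a(d+1)>1/2$. Together with $a\le1/3$ and \eqref{eq:signs}, this gives
\begin{equation}\label{eq:scales}
kh\ge N^{1/6},\qquad kh^{d+1}\to0,\qquad NA_N\sqrt{h^{d+1}H}\to0.
\end{equation}

\subsection{Perturbations generated by linear rules}

Choose $C^\infty$ densities $\omega$ and $\varrho$, supported in $[-1,1]$ and $[1,2]$. Choose also a $C^\infty$ function $\varphi$ with
\[
|\varphi|\le\omega,\qquad\varphi(0)\ne0,\qquad\int u^j\varphi(u)\,du=0\quad(0\le j\le d).
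\]
If $\omega>0$ on $(-1,1)$, a suitably shifted and scaled $(d+1)$th derivative of a bump will do. Define
\[
\Omega(u,z)=\int\omega(u-\sigma z)\varrho(\sigma)\,d\sigma,\qquad
\Phi(u,z)=\int\varphi(u-\sigma z)\varrho(\sigma)\,d\sigma.
\]
These functions and each of their derivatives are bounded and are integrable in $z$, uniformly in $u$. The integral $\int\Omega(u,z)\,dz$ does not depend on $u$, and $\int z^j\Phi(u,z)\,dz=0$ for $j\le d$.

Both functions vanish for $|u|>1+2|z|$. For $|z|\ge1$ we have $\Phi(u,z)=|z|^{-1}\int\varphi(w)\varrho((u-w)/z)\,dw$, and likewise for $\Omega$. Expanding $\varrho$ to order $d$ in the formula for $\Phi$ gives
\begin{equation}\label{eq:decay}
\Omega(u,z)\le C(1+|z|)^{-1},\qquad|\Phi(u,z)|\le C(1+|u|+|z|)^{-d-2}.
\end{equation}

Put $R=\sqrt d+3$. Let $e$ be uniform on the unit sphere and let $z$ be independent and uniform on $[-R,R]$.

\begin{lemma}\label{lem:ridge}
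For every $u$ and every $w\in L^2([0,1]^d)$,
\[
\E_{e,z}\Big\{\int w(x)\,\Phi\Big(u,\frac{e^\top x-z}{h}\Big)dx\Big\}^2\le\frac{Ch^{d+1}}{(1+|u|)^2}\|w\|_2^2.
\]
\end{lemma}

\begin{proof}
Let $\widehat\Phi(u,\cdot)$ be the Fourier transform in the second argument. The vanishing moments and \eqref{eq:decay} give $|\widehat\Phi(u,r)|\le C(1+|u|)^{-1}\min(1,|r|^d)$. In particular, $|\widehat\Phi(u,r)|^2\le C(1+|u|)^{-2}|r|^{d-1}$.

As a function of $z$, the integral in the lemma has a Fourier transform of modulus $h|\widehat w(re)||\widehat\Phi(u,hr)|$. By Plancherel's theorem and polar coordinates, the expectation is at most
\[
Ch^2\int_{\mathbb R^d}|\widehat w(\xi)|^2\,|\widehat\Phi(u,h\|\xi\|)|^2\,\|\xi\|^{1-d}\,d\xi.
\]
Inserting the bound on $\widehat\Phi$ finishes the proof.
\end{proof}

Draw $k$ independent triples $(e_j,z_j,\varepsilon_j)$, where $(e_j,z_j)$ is as above and $\varepsilon_j$ is an independent fair sign. Let $\Omega_j(t,x)$ and $\Phi_j(t,x)$ be the values of $\Omega$ and $\Phi$ at $((t-t_0)/h,(e_j^\top x-z_j)/h)$. Put $\Theta_j(t,x)=\chi((t-t_0)/H)\Phi_j(t_0,x)$, and let $f_0$ be the uniform density on $[-5R,5R]$. For an amplitude $0<A\le A_N$ and fixed signs $\varsigma_1,\dots,\varsigma_k$, define
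\begin{equation}\label{eq:family}
f=\frac{f_0}2+\frac1{2kh}\sum_{j=1}^k(\Omega_j+\varepsilon_j\Phi_j),\qquad
v=A\sum_{j=1}^k\varsigma_j\varepsilon_j\Theta_j,\qquad\theta=\frac vf.
\end{equation}
If $|v|\le f$ fails somewhere, use $\theta=0$ instead.

The function $f$ is the conditional dose density of the following mixture of linear rules. With probability $1/2$ the rule is a constant drawn from $f_0$. With probability $1/(2k)$ for each $j$, it is
\[
x\mapsto t_0+hW+\Sigma(e_j^\top x-z_j),
\]
where $W$ and $\Sigma$ are independent with densities $\omega+\varepsilon_j\varphi$ and $\varrho$. All slopes have norm at most $2$, and all doses lie in $[-5R,5R]$. The density of $(T,X,Y)$ is $(f+yv)/2$.

\emph{Membership in the model.} For $t\in[0,1]$, the prior mean of $f(t|x)$ is a constant $\bar f>0$, because $z$ is uniform on an interval covering the relevant support. The summands $h^l\partial_t^l\Omega_j$ and $h^l\partial_t^l\Phi_j$ are bounded and have second moments $O(h)$. Apply Bernstein's inequality on a polynomially fine grid, and extend by Lipschitz continuity. Outside an event of prior probability $N^{-10}$, for all $t\in[0,1]$, all $x$ and $0\le l\le\lceil s\rceil$,
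\begin{equation}\label{eq:good}
|\partial_t^l(f-\bar f)|\le C\eta h^{-l},\qquad|\partial_t^lv|\le CA\sqrt{kh\log N}\,H^{-l}.
\end{equation}
Call this event $\mathcal G$. It does not depend on $A$, and it is unchanged if all $\varsigma_j$ are reversed.

On $\mathcal G$, write $\theta=v/\bar f+v(1/f-1/\bar f)$. Since $H^s=N^{1/4}h^{s+1/2}$, the $l$th derivatives of the two terms are at most $CH^{s-l}/\log N$ and $Ch^{s-l}/\log N$. Interpolating between $l=p$ and $l=p+1$ shows that $\theta$ has H\"older norm $o(1)$. Thus the law belongs to $\mathcal P_d$ on $\mathcal G$.

The same argument applies if the $j$th mixture component is replaced by $f_0$ and the $j$th term of $v$ is deleted. We call the result a \emph{base law} when it satisfies \eqref{eq:good}, with a larger constant if necessary.

\subsection{Separation}

Take all $\varsigma_j=1$ and evaluate at $t_0$. On $\mathcal G$,
\[
\bar\theta(t_0)=\frac1{\bar f}\int v\,dx-\frac1{\bar f^2}\int v(f-\bar f)\,dx+O(A\eta\log N),
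\]
and the remainder is $o(A)$. By Lemma~\ref{lem:ridge} and \eqref{eq:scales}, the first integral has second moment at most $CA^2kh^{d+1}=o(A^2)$.

Let $\zeta_j$ be $\Omega_j+\varepsilon_j\Phi_j$ minus its prior mean, evaluated at $t_0$. It is bounded, and $\|\zeta_j\|_2^2\le Ch$. The second integral equals
\[
\frac A{2kh}\sum_{j,l}\int\varepsilon_j\Phi_j(t_0,x)\zeta_l(x)\,dx.
\]
The diagonal terms are independent and $O(h)$. Their common mean is $h\int\Phi(0,z)^2dz/(2R)$, which is positive because $\Phi(0,0)=\varphi(0)\ne0$. Each off-diagonal term is centered in either of its two triples, and by Lemma~\ref{lem:ridge} has second moment $O(h^{d+2})$. The off-diagonal sum therefore has second moment $O(k^2h^{d+2})=o(k^2h^2)$. Hence, for a constant $c_1>0$,
\begin{equation}\label{eq:sep}
\E\big[\one_{\mathcal G}\,|\bar\theta(t_0)+c_1A|\big]=o(A).
\end{equation}
Reversing all the $\varsigma_j$ reverses the sign of $\bar\theta(t_0)$.

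\subsection{Changing one sign at a time}

Let $\E_+$ and $\E_-$ average over both the prior and the sample, with all $\varsigma_j=1$ and all $\varsigma_j=-1$ respectively.

\begin{lemma}\label{lem:swap}
Suppose that $NA^2hH\to0$. Every statistic $F$ with $|F|\le\sqrt N$ satisfies
\[
|\E_+F-\E_-F|\le CNA\sqrt{h^{d+1}H}\,\sup_q(\E_qF^2)^{1/2}+CN^{-8},
\]
where $q$ ranges over the base laws with amplitude $A$.
\end{lemma}

\begin{proof}
Reverse $\varsigma_1,\dots,\varsigma_k$ in turn. At step $j$, condition on all other triples. Except with probability $N^{-10}$, they define a base law. Its density $q$ is bounded below on $[-5R,5R]\times[0,1]^d\times[-1,1]$. The exceptional events contribute at most $Ck\sqrt N\,N^{-10}\le CN^{-8}$ in total.

The two densities to be compared are $q+w^\pm$, where $w^\pm=w_0+\varepsilon_jw_1\pm\varepsilon_jw_2$ and
\[
w_0=\frac{\Omega_j/h-f_0}{4k},\qquad w_1=\frac{\Phi_j}{4kh},\qquad w_2=\frac{Ay\Theta_j}2.
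\]
Each of these integrates to zero. Use the inner product $\langle w,w'\rangle=\int ww'/q$. Hyperplane sections of the cube have bounded area, so \eqref{eq:decay} and $\int\Omega(u,z)\,du=1$ give
\[
\|w_0\|^2\le\frac{C\log N}{k^2},\qquad\|w_1\|^2\le\frac C{k^2},\qquad\|w_2\|^2\le CA^2hH.
\]
All three are at most $1/N$ for large $N$.

Let primes denote an independent copy of $(e_j,z_j)$. Apply Lemma~\ref{lem:ridge} for each $(t,y)$, and then use Minkowski's inequality and Cauchy--Schwarz in $(t,y)$. For any fixed $w$ this gives
\[
\E\langle w,w_1'\rangle^2\le Ch^dk^{-2}\|w\|^2,\qquad\E\langle w,w_2'\rangle^2\le CA^2h^{d+1}H\|w\|^2.
\]
Another use of Cauchy--Schwarz yields
\begin{equation}\label{eq:overlap}
\E\big|\langle w_1,w_1'\rangle\langle w_2,w_2'\rangle\big|\le\nu:=CA^2h^{d+1}H/k^2.
\end{equation}

Let $\Lambda^\pm$ be the likelihood ratios of the sample relative to $q^{\otimes N}$, averaged over the $j$th triple. Expand the products over observations. Terms indexed by different subsets of observations are orthogonal, so
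\[
\E_q(\Lambda^+-\Lambda^-)^2=\sum_{l=1}^N\binom Nl\big\|\E\{(w^+)^{\otimes l}-(w^-)^{\otimes l}\}\big\|^2.
\]
Expand each tensor power into $3^l$ words in $w_0,w_1,w_2$. A word survives the subtraction only if it has an odd number of factors $w_2$. It then survives the average over $\varepsilon_j$ only if it also has an odd number of factors $w_1$. So every surviving word contains both $w_1$ and $w_2$.

The squared norm of the mean of a word is the expected product of the inner products of its factors with their primed copies. By \eqref{eq:overlap}, for a surviving word this is at most $\nu N^{-(l-2)}$. Therefore
\[
\E_q(\Lambda^+-\Lambda^-)^2\le4N^2\nu\sum_{l\ge2}\frac{9^l}{l!}\le\frac{CN^2A^2h^{d+1}H}{k^2}.
\]
Step $j$ changes the conditional mean of $F$ by $\E_q[F(\Lambda^+-\Lambda^-)]$. Apply Cauchy--Schwarz and sum over the $k$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}(ii) for $d>d_1$}

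Take $sa=\max(\rho_d,\lo)=\rho(s,d)$ and $A=A_N$. By \eqref{eq:signs}, $NA^2hH\to0$. Lemma~\ref{lem:swap}, applied to tests, and \eqref{eq:scales} show that the total variation distance between the two mixtures tends to zero.

By \eqref{eq:sep}, with probability tending to one the first prior gives a law in $\mathcal P_d$ with $g(t_0)\le g_0-cA_N$. The second gives a law in $\mathcal P_d$ with $g(t_0)\ge g_0+cA_N$. For any estimator, the two error probabilities of the test $\one\{\widetilde g(t_0)>g_0\}$ sum to at least $1-o(1)$. Each testing error implies an estimation error of at least $cA_N$, which proves the claim. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:weights}(ii)--(iii)}

Take $sa=\max(\rho_d,\hi/2)$. Let $F=\sum_iw_i(t_0)Y_i$ have root mean squared error at most $\delta$ over $\mathcal P_d$. We must show that $\delta\ge cA_N$, so we may suppose that $\delta\le A_N$.

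Under the laws constructed above, $\operatorname{var}(Y\mid T,X)\ge2/9$ and $|g|\le1$. Setting the weights to zero when $\sum_iw_i^2>1$ therefore increases the risk under these laws by at most a constant factor. Averaging over any auxiliary randomization does not increase it. We may thus assume that $F$ is nonrandomized, that $|F|\le\sqrt N$, and that its root mean squared error is at most $C\delta$ under those of these laws that belong to $\mathcal P_d$.

For an amplitude $A\le A_N$, define
\[
S(A)=\E_+[\one_{\mathcal G}F]-\E_-[\one_{\mathcal G}F].
\]
The law of the doses and confounders does not involve $A$, and $\E[Y\mid T,X]=\theta/3$ is proportional to $A$. Hence $S$ is linear in $A$.

Apply Lemma~\ref{lem:swap} at the amplitude $A=1/N$. Every base law then has $|g(t_0)|\le N^{-1/2}\le A_N$, so $\E_qF^2\le CA_N^2$. By linearity and \eqref{eq:scales},
\[
|S(A_N)|=NA_N|S(1/N)|\le CA_N\big\{NA_N\sqrt{h^{d+1}H}+N^{-7}\big\}=o(A_N).
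\]
On the other hand, $g=\bar\theta/3$. The risk bound and \eqref{eq:sep} therefore give
\[
|S(A_N)+2c_1A_N/3|\le C\delta+o(A_N).
\]
The two displays force $\delta\ge cA_N$, which proves (ii). Finally, $\rho_d\le\hi/2$ exactly when $d\ge6s+3$. This gives the lower bound in (iii). \qed

\end{document}
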